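\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\Pn}{\hat{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Distributionally Robust Fair Principal Components\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair principal component analysis looks for one projection that represents several subgroups about equally well. Vu, Tran, Yue and Nguyen made this task robust to errors in the subgroup means and covariances, and showed by semidefinite duality that the worst-case objective has a closed form. We give a short, self-contained proof of their theorem that uses no duality. One polar decomposition and the triangle inequality show that the root-mean-square errors of the subgroups fill an explicit rectangle as the distribution ranges over the ambiguity set. The closed form is the value of the objective at a corner of this rectangle. The argument inverts no matrix, and it covers nonzero means, singular covariances and zero radii without any limiting step.
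\end{abstract}

\section{Introduction}

Automated decisions about people are often based on compressed data, and a compression that is accurate on average may be poor for a small subgroup. This concern has led to fair versions of principal component analysis (PCA). \citet{samadi} control the loss of the worst-served subgroup, while \citet{olfat} limit how well the sensitive attribute can be inferred after projection.

A second concern is that the subgroup statistics are only estimates. \citet{vu} address both concerns together. They penalize the gap between the subgroup reconstruction errors, and they let an adversary perturb the mean and covariance of each subgroup. Their main theorem evaluates the adversary's problem in closed form, and their algorithm and experiments are built on it. Its proof starts from a dual semidefinite program due to \citet[Lemma~3.22]{nguyen}.

Related formulas have since been obtained without the fairness penalty. \citet{wang} compute the largest reconstruction error over a Bures--Wasserstein ball of covariance matrices. \citet{xu} do so over a type-2 Wasserstein ball, and \citet{luo} study the type-$\infty$ ball. The fair model also requires the \emph{smallest} error, because the adversary can widen the gap by helping one subgroup.

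The tools used here are known. The description of the Bures--Wasserstein distance as the least distance between matrix factors is classical, and we follow its proof by polar decomposition in \citet[Theorem~1]{bhatia}. It is also recorded in \citet[Proposition~3.1]{wang}. Parametrizations of ambiguity sets by factors appear in \citet[Lemmas~1.1 and~1.2]{nietert} and in a recent preprint on control \citep[Appendix~B.5]{lq}; both go on to use Lagrange multipliers for their more general objectives. Bounding a residual by the triangle inequality, and attaining the bound with an aligned perturbation, is the argument of \citet{elghaoui} for robust least squares. The resulting pattern of a root error plus a multiple of the radius is familiar from Wasserstein regression \citep{blanchet}.

\medskip\noindent\textbf{Contributions.} We combine these ideas into a simpler proof of the reformulation theorem of \citet{vu}.
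\begin{itemize}
\item We determine all attainable errors of a subgroup at once, rather than solving one optimization problem for each weight. The largest and the smallest error come from the same few lines.
\item We deduce the theorem under its original hypotheses, as an identity for every projection. The only matrix results taken for granted are the spectral theorem and the singular value decomposition.
\end{itemize}
The complete proof is in Appendix~\ref{app:proofs}, and Appendix~\ref{app:multi} treats more than two subgroups. We do not revisit the convergence analysis of the algorithm of \citet{vu}.

\section{Fair Principal Component Analysis}

\subsection{Reconstruction Error}

Fix integers $1\le k<d$ and let $\mathcal V=\{V\in\R^{d\times k}:V^\top V=I_k\}$. For $V\in\mathcal V$, the matrix $P_V=I_d-VV^\top$ is an orthogonal projector of rank $d-k\ge1$. Classical PCA minimizes the sample average of the reconstruction error
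\[
\ell(V,x)=\|P_Vx\|_2^2.
\]
We write $\langle B,B'\rangle=\tr(B^\top B')$, and $\|\cdot\|_F$ is the associated norm.

\subsection{Unfairness Measure}

The data are finitely many pairs $(\hat x_i,\hat a_i)\in\R^d\times\mathcal A$, where $\mathcal A=\{0,1\}$, and $\Pn$ is their empirical distribution. Subgroup $a$ has proportion $\hat p_a>0$ and empirical distribution $\Pn_a$ on $\R^d$. Its mean, covariance and second moment matrix are $\hat\mu_a$, $\hat\Sigma_a$ and $\hat M_a=\hat\Sigma_a+\hat\mu_a\hat\mu_a^\top$. Under a distribution $\Q$ of $(X,A)$, the unfairness of $V$ is
\[
\mathbb U(V,\Q)=\big|\E_\Q[\ell(V,X)\mid A=0]-\E_\Q[\ell(V,X)\mid A=1]\big|.
\]

\section{Distributionally Robust Fair PCA}

Given a penalty $\lambda\ge0$ and an ambiguity set $\mathbb B(\Pn)$, the model of \citet{vu} is
\begin{equation}\label{eq:dro}
\min_{V\in\mathcal V}\Phi(V),\qquad
\Phi(V)=\sup_{\Q\in\mathbb B(\Pn)}\Big\{\E_\Q[\ell(V,X)]+\lambda\,\mathbb U(V,\Q)\Big\}.
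\end{equation}

\subsection{The Ambiguity Set}

Perturbations are measured by the squared distance of \citet{gelbrich}.

\begin{definition}[Wasserstein-type divergence]\label{def:W}
If $\Q_a$ is a distribution on $\R^d$ with mean $\mu$ and finite covariance $\Sigma$, set
\[
\W(\Q_a\,\|\,\Pn_a)=\|\mu-\hat\mu_a\|_2^2+\tr\Sigma+\tr\hat\Sigma_a
-2\tr\Big[\big(\hat\Sigma_a^{1/2}\Sigma\hat\Sigma_a^{1/2}\big)^{1/2}\Big].
\]
\end{definition}

Fix $\eps_a\ge0$ for each $a\in\mathcal A$. A distribution $\Q$ on $\R^d\times\mathcal A$ belongs to $\mathbb B(\Pn)$ if, for each $a$, we have $\Q(A=a)=\hat p_a$ and the conditional distribution $\Q_a$ of $X$ given $A=a$ satisfies $\W(\Q_a\,\|\,\Pn_a)\le\eps_a$. No constraint links the conditional distributions to one another.

\subsection{Reformulation}

\begin{theorem}[Reformulation; \citealp{vu}]\label{thm:main}
Assume that each $a\in\mathcal A$ satisfies at least one of the conditions
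\begin{enumerate}
\item[(i)] $0\le\lambda\le\hat p_a$;
\item[(ii)] $\sum_{j=1}^{d-k}\sigma_j(\hat M_a)\ge\eps_a$, where $\sigma_1\le\dots\le\sigma_d$ denote the eigenvalues.
\end{enumerate}
For $(a,a')\in\{(0,1),(1,0)\}$, let
\[
J_a(V)=\kappa_a+\theta_a\sqrt{\langle P_V,\hat M_a\rangle}
+\vartheta_{a'}\sqrt{\langle P_V,\hat M_{a'}\rangle}+\langle P_V,C_a\rangle,
\]
with the parameters
\begin{align*}
\kappa_a&=(\hat p_a+\lambda)\eps_a+(\hat p_{a'}-\lambda)\eps_{a'},
&\theta_a&=2|\hat p_a+\lambda|\sqrt{\eps_a},\\
C_a&=(\hat p_a+\lambda)\hat M_a+(\hat p_{a'}-\lambda)\hat M_{a'},
&\vartheta_{a'}&=2|\hat p_{a'}-\lambda|\sqrt{\eps_{a'}}.
\end{align*}
Then for every $V\in\mathcal V$ the supremum in \eqref{eq:dro} is attained, and $\Phi(V)=\max\{J_0(V),J_1(V)\}$. In particular, \eqref{eq:dro} has the same value and the same minimizers as $\min_{V\in\mathcal V}\max\{J_0(V),J_1(V)\}$.
\end{theorem}

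The idea is to work with root errors. The objective depends on $\Q$ only through the two numbers $s_a=\sqrt{\E_{\Q_a}[\ell(V,X)]}$, so it suffices to know which values they can take.

\begin{proposition}[Attainable errors]\label{prop:range}
Fix $V\in\mathcal V$ and $a\in\mathcal A$, and let $r_a=\sqrt{\langle P_V,\hat M_a\rangle}$. Then
\[
\Big\{\sqrt{\E_{\Q_a}[\ell(V,X)]}\;:\;\W(\Q_a\,\|\,\Pn_a)\le\eps_a\Big\}
=R_a,\quad\text{where}\quad
R_a=\big\{s\ge0:|s-r_a|\le\sqrt{\eps_a}\big\}.
\]
\end{proposition}

To see why, place the mean and a square factor of the covariance side by side in one matrix $Z$. The root error is $\|P_VZ\|_F$, and the divergence constraint lets $Z$ move in a Euclidean ball of radius $\sqrt{\eps_a}$. Projecting this ball gives a ball of the same radius in a subspace, and the norms of its points fill $R_a$.

The adversary therefore maximizes $\hat p_0s_0^2+\hat p_1s_1^2+\lambda|s_0^2-s_1^2|$ over the rectangle $R_0\times R_1$. Each sign of the absolute value selects a corner, and the two resulting values are $J_0(V)$ and $J_1(V)$. Conditions (i) and (ii) only ensure that the left endpoint of $R_a$ equals $r_a-\sqrt{\eps_a}$ whenever it is needed.

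\begin{remark}[Sign of $C_a$]
\citet{vu} list $C_a$ as a positive semidefinite parameter. This holds if $\lambda\le\hat p_{a'}$, but (ii) does not imply it. For example, take $d=2$, $k=1$, $\hat p_0=\hat p_1=\frac12$, $\lambda=\eps_0=\eps_1=1$, $\hat M_0=I_2$ and $\hat M_1=4I_2$. Then (ii) holds for both subgroups and $C_0=-\frac12I_2$. The reformulation is valid whatever the sign of $C_a$.
\end{remark}

\section{Comparison with Existing Proofs}

We compare with the original proof, which is the only earlier proof of the full theorem known to us, and with the closest later derivation of a special case.
\begin{itemize}
\item \citet{vu} maximize $\upsilon\,\E_{\Q_a}[\ell(V,X)]$ for a real weight $\upsilon$. They import a strong duality lemma, compute a resolvent by the Woodbury formula, and remove a matrix inequality by a Schur complement. They then optimize the multiplier in three regimes.
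\item \citet[Theorem~3.2]{wang} treat a positive weight with no mean term. They use Slater's condition, a matrix change of variables, two ranges of the multiplier and the Woodbury formula. A zero radius is a separate case, and singular covariances are reached by a limit.
\end{itemize}
In the proof below, all these steps are replaced by the trace computation \eqref{eq:key}, the triangle inequality and a move along one line. There is no dual problem, and no convexity or continuity property of $\W$ is used.

\appendix

\section{Proofs}\label{app:proofs}

Recall the polar decomposition: every real square matrix, singular or not, can be written as $HO$ with $H$ symmetric positive semidefinite and $O$ orthogonal. Indeed, a singular value decomposition $U_1\Lambda U_2^\top$ equals $(U_1\Lambda U_1^\top)(U_1U_2^\top)$. Moreover $\tr(HO)\le\tr H$, because in an orthonormal eigenbasis of $H$ the diagonal entries of $O$ are at most $1$.

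\begin{proof}[Proof of Proposition~\ref{prop:range}]
Write $P=P_V$, $S=\hat\Sigma_a^{1/2}$ and $\hat Z=[\hat\mu_a,\,S]\in\R^{d\times(d+1)}$. Let $\Q_a$ have mean $\mu$ and covariance $LL^\top$, where $L$ is any $d\times d$ factor, and put $Z=[\mu,\,L]$. Since $ZZ^\top=\E_{\Q_a}[XX^\top]$ and $\hat Z\hat Z^\top=\hat M_a$,
\begin{equation}\label{eq:norm}
\sqrt{\E_{\Q_a}[\ell(V,X)]}=\|PZ\|_F,\qquad r_a=\|P\hat Z\|_F.
\end{equation}
Take a polar decomposition $SL=HO$ and put $Z'=[\mu,\,LO^\top]$. Then $H^2=SLL^\top S$, so $H$ is the matrix square root in Definition~\ref{def:W}. Expanding the squares and using $\tr(SLO^\top)=\tr H\ge\tr(SL)$, we obtain
\begin{equation}\label{eq:key}
\W(\Q_a\,\|\,\Pn_a)=\|Z'-\hat Z\|_F^2\le\|Z-\hat Z\|_F^2.
\end{equation}

Suppose that $\W(\Q_a\,\|\,\Pn_a)\le\eps_a$, and let $s$ be the root error under $\Q_a$. As $LO^\top$ is also a factor of the covariance, \eqref{eq:norm} gives $s=\|PZ'\|_F$. The triangle inequality and the equality in \eqref{eq:key} yield
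\[
|s-r_a|\le\|P(Z'-\hat Z)\|_F\le\|Z'-\hat Z\|_F\le\sqrt{\eps_a}.
\]

Conversely, let $s\in R_a$. Write $P\hat Z=r_aD$ with $PD=D$ and $\|D\|_F=1$. (If $r_a=0$, any $D$ with these two properties will do, and one exists because $P\ne0$.) Define
\[
Z=[\mu,\,L]=\hat Z+(s-r_a)D,
\]
and let $\Q_a$ be the possibly degenerate Gaussian distribution with mean $\mu$ and covariance $LL^\top$. Since $PZ=sD$, its root error is $s$ by \eqref{eq:norm}. The inequality in \eqref{eq:key} gives $\W(\Q_a\,\|\,\Pn_a)\le(s-r_a)^2\le\eps_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $V\in\mathcal V$. The two conditional distributions are chosen independently, so by Proposition~\ref{prop:range} their root errors $(s_0,s_1)$ range over the compact rectangle $R_0\times R_1$. Hence the supremum in \eqref{eq:dro} is attained. Because $\lambda|t|=\max\{\lambda t,-\lambda t\}$, it equals
\begin{equation}\label{eq:split}
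\Phi(V)=\max_{(a,a')\in\{(0,1),(1,0)\}}
\Big\{\max_{s\in R_a}(\hat p_a+\lambda)s^2+\max_{s\in R_{a'}}(\hat p_{a'}-\lambda)s^2\Big\}.
\end{equation}
We claim that for every $b\in\mathcal A$ and every $c\ge\hat p_b-\lambda$,
\begin{equation}\label{eq:end}
\max_{s\in R_b}cs^2=c\,\eps_b+2|c|\sqrt{\eps_b}\,r_b+c\,r_b^2.
\end{equation}
If $c\ge0$, the maximum is at the right endpoint $r_b+\sqrt{\eps_b}$, which gives \eqref{eq:end}.

If $c<0$, then $\lambda>\hat p_b$, so (ii) holds for $b$. This implies $r_b^2\ge\eps_b$ by the inequality of \citet{fan}, whose standard proof we include. Let $n=d-k$, and let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\hat M_b$ with eigenvalues $\sigma_1\le\dots\le\sigma_d$. The numbers $w_j=u_j^\top P_Vu_j$ lie in $[0,1]$ and sum to $n$, so
\[
r_b^2=n\sigma_n+\sum_{j=1}^d(\sigma_j-\sigma_n)w_j
\ge n\sigma_n+\sum_{j=1}^n(\sigma_j-\sigma_n)
=\sum_{j=1}^n\sigma_j\ge\eps_b.
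\]
The left endpoint of $R_b$ is therefore $r_b-\sqrt{\eps_b}$. The maximum is attained there, which again gives \eqref{eq:end}.

Substituting \eqref{eq:end} twice into \eqref{eq:split} turns the expression in braces into
\[
\kappa_a+\theta_ar_a+\vartheta_{a'}r_{a'}+\langle P_V,C_a\rangle=J_a(V).\qedhere
\]
\end{proof}

\section{Extension to Several Subgroups}\label{app:multi}

Now let $\mathcal A=\{1,\dots,m\}$ with $m\ge2$. Following \citet[Appendix~B]{vu}, replace $\mathbb U$ in \eqref{eq:dro} by the largest gap between the expected errors of two subgroups, and call the resulting worst-case objective $\Phi_{\max}$. For $a\ne a'$, define the weights
\[
c_b^{a,a'}=\hat p_b+\lambda\big(\mathbf 1_{\{b=a\}}-\mathbf 1_{\{b=a'\}}\big),\qquad b\in\mathcal A.
\]

\begin{theorem}[Reformulation for several subgroups]
If every subgroup satisfies (i) or (ii), then for every $V\in\mathcal V$, with $r_b=\sqrt{\langle P_V,\hat M_b\rangle}$,
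\[
\Phi_{\max}(V)=\max_{a\ne a'}\sum_{b\in\mathcal A}
\Big(c_b^{a,a'}(r_b^2+\eps_b)+2\big|c_b^{a,a'}\big|\sqrt{\eps_b}\,r_b\Big).
\]
\end{theorem}

\begin{proof}
In terms of root errors, the objective is $\max_{a\ne a'}\sum_bc_b^{a,a'}s_b^2$. Proposition~\ref{prop:range} and identity \eqref{eq:end} each concern a single subgroup, so both remain valid. Thus $(s_b)_b$ ranges over $\prod_bR_b$. For each pair $(a,a')$, maximize the sum term by term using \eqref{eq:end}.
\end{proof}

This formula agrees with the last display in the proof in \citet[Appendix~B]{vu}. The statement there omits the summand $\sum_b\hat p_b(r_b^2+\eps_b)$, which depends on $V$ and must be kept. For instance, when $\lambda$ and all $\eps_b$ vanish, this summand is the entire PCA objective.

\end{document}
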